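\documentclass[final]{siamart190516}

\usepackage{amsfonts}
\usepackage{amsopn}
\usepackage{enumitem}

\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}

\headers{A principal eigenvalue formula}{A principal eigenvalue formula}

\title{A principal eigenvalue formula for risk sensitive portfolio optimization under high risk aversion or large proportional transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\cS{\mathcal{S}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\bP{\mathbb{P}}
\def\bQ{\mathbb{Q}}
\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\bN{\mathbb{N}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\maketitle

\begin{abstract}
We study long-run risk sensitive portfolio optimization with proportional transaction costs, i.i.d.\ log-returns, no short selling, any number of assets, and a risk parameter $\gamma<0$. A portfolio that holds every asset and is never traded earns the value $M$ of a Markowitz problem for log-returns. We relate the further gain from optimal trading to the rate $\chi$ at which a tilted random walk escapes from a polytope built from the bid--ask spreads. For Gaussian log-returns whose Markowitz portfolio holds every asset, the optimal value lies between $M+(1-\varepsilon)\chi/|\gamma|$ and $M+\chi/|\gamma|$ once the risk aversion or the spreads pass an explicit threshold. A closed-form band rule achieves the lower bound, and the upper bound holds even if future prices are known. For fixed costs and $\gamma\to-\infty$, in Gaussian markets that satisfy a nondegeneracy condition, we expand the solution to the Bellman equation to second order and show that the optimal no-trade region converges to an explicit polytope. For general return laws and large spreads, if the Markowitz portfolio holds at least two assets and the omitted ones satisfy a drift and moment condition, the gain is asymptotic to the principal Dirichlet eigenvalue of the polytope divided by $|\gamma|$.
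\end{abstract}

\section{Introduction}
The long-run risk sensitive criterion ranks a wealth process $(W_t)$ by
\begin{equation}\label{eq:intro1}
\liminf_{t\to\infty}\tfrac1t\,\mu^{\gamma}(\ln W_t),\qquad \mu^{\gamma}(X):=\tfrac1\gamma\ln\bE\big[e^{\gamma X}\big].
\end{equation}
For $\gamma<0$ it serves as a dynamic counterpart of the mean-variance criterion of \cite{Mar1952}; see \cite{BiePli1999}. Pitera and Stettner \cite{PitSte2023} studied \eqref{eq:intro1} for i.i.d.\ log-returns and proportional transaction costs, and characterized its optimal value $\Lambda$ by a Bellman equation. Jelito and Stettner \cite{JelSte2026} solved such an equation without mixing assumptions and gave conditions for uniqueness. These results do not tell how large $\Lambda$ is or where the no-trade region lies. The computations in \cite[Section 6]{PitSte2023} suggest that trading improves on holding a single asset even at high costs, and that the no-trade region surrounds the Markowitz portfolio.

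The aim of this paper is to determine the value, the solution to the Bellman equation, and the optimal policy under high risk aversion, for costs of any size and any number of correlated assets. The same method gives the value under large costs. We start from
\[
M:=\max_{\theta}\mu^{\gamma}(\langle\theta,r\rangle),
\]
where $r$ is the vector of log-returns and $\theta$ runs over long-only weights. For Gaussian $r$ this is exactly the Markowitz problem. By Proposition~\ref{pr:passive}, $M$ is the best value that can be earned without trading, so $\Lambda-M$ is the gain from trading. Now tilt the law of $r$ by $e^{\gamma\langle\theta,r\rangle}$, with $\theta$ optimal, and kill the random walk of relative log-prices when it leaves the polytope
\[
Z=\Big\{y:\ y_i-y_j\le\ln\tfrac{1+c_j}{1-h_i}\ \text{ for all assets $i,j$ held by $\theta$}\Big\},
\]
where $c_j$ and $h_i$ are the cost rates for purchases and sales. Let $e^{-\chi}$ be the spectral radius of the killed walk. Our results make precise the formula
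\begin{equation}\label{eq:intro2}
\Lambda\approx M+\frac{\chi}{|\gamma|},
\end{equation}
which replaces a free boundary problem with a linear eigenvalue problem on a known domain.

First, Theorem~\ref{th:main1} is a non-asymptotic version of \eqref{eq:intro2} for Gaussian log-returns whose Markowitz portfolio holds all $d$ assets. Its relative error is controlled by $d$ and $|\gamma|\theta_*\min\{k_*,k_*^2\}$ alone, where $\theta_*$ is the smallest weight and $k_*$ is the smallest logarithmic spread. The lower bound comes from an explicit strategy, while the upper bound holds even for an investor who knows all future prices. Theorem~\ref{th:order} gives the order of $\Lambda-M$ in these markets for all $\gamma\le-1$ and comparable spreads of any size. Corollary~\ref{cor:continuous} carries Theorem~\ref{th:main1} over to continuous trading.

Second, Theorem~\ref{th:main2} solves the Bellman equation up to $o(1/|\gamma|)$ for fixed costs and $\gamma\to-\infty$. It requires the tilted laws to converge, which is the case in nondegenerate Gaussian markets whose minimum variance portfolio is diversified and satisfies strict complementarity. In these markets the optimal trade converges to a closed-form rule, and the no-trade region converges to an explicit polytope around the minimum variance portfolio.

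Third, Theorem~\ref{th:main3} treats general return laws, a fixed $\gamma<0$, and large spreads. Here $\chi$ can be replaced with a principal Dirichlet eigenvalue. If the Markowitz portfolio holds every asset, no moments are needed beyond those assumed in \cite{PitSte2023}. Otherwise it must hold at least two assets, and the omitted ones must satisfy a drift and moment condition.

Let us place these results in the literature. With one safe and one risky Black--Scholes asset, the long-run problem is solved up to a scalar equation; see \cite{DumLuc1991,GerGuaMuhSch2014}. With more assets, the problem separates for independent stocks and exponential utility \cite{Liu2004}, and \cite{CheDaiJiaQin2022} expands the two-stock problem in the correlation. For two correlated stocks, power utility, and fixed spreads, \cite{JeoKimOh2026} proves regularity of the trading boundaries and computes them numerically. The small-cost limit leads to another multidimensional free boundary problem \cite{PosSonTou2015}. So does the limit, known from option pricing, in which risk aversion times the squared spread stays fixed \cite{BarSon1998,Hyn2014}. Formula \eqref{eq:intro2} concerns the case in which this product is large, and it is not accurate for small costs and moderate risk aversion; see Example~\ref{ex:gauss}. We are not aware of an earlier explicit limit of the no-trade region for this problem at fixed costs with an arbitrary number of correlated assets.

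Several ingredients are borrowed. The comparison of wealth with a geometric average of prices goes back to \cite{FerSha1982}; see \cite{DemEvsSch2007} for the resulting growth under small costs. The geometric average of holdings, which our strategy increases, is the invariant of geometric mean market makers \cite{EvaAngChi2021}. Our upper bound uses shadow prices \cite{JouKal1995} and quantifies the stickiness argument of \cite{Gua2006}. A Markowitz problem is known to govern the left tail of a sum of log-normal variables \cite{GulTan2016}. Related comparisons with better informed investors appear in \cite{Sin1997}, for switching portfolios, and in \cite{EdeSamSte2026}, for an investor who learns the frequencies of future shocks.

The rest of the paper has the following structure. Section~\ref{S:problem} describes the model, and Section~\ref{S:markowitz} treats strategies that do not trade. Section~\ref{S:confinement} proves the two bounds on which the later results rest. They are applied to Gaussian log-returns in Section~\ref{S:gaussian}, to the Bellman equation in Section~\ref{S:bellman}, and to large costs in Section~\ref{S:brownian}. Section~\ref{S:examples} revisits the examples of \cite{PitSte2023}.

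\section{Problem formulation}\label{S:problem}
We use the model of \cite{PitSte2023}. On a filtered probability space $(\Omega,F,(F_t)_{t\in\bN},\bP)$ there are $d\ge2$ assets with positive prices $S(t)=(S_1(t),\ldots,S_d(t))$, where $S_i(0)=1$. We set $w_i(t):=S_i(t)/S_i(t-1)$ and $r_i(t):=\ln w_i(t)$. The vectors $r(t)$ are identically distributed, and $r(t)$ is $F_t$-measurable and independent of $F_{t-1}$. We write $r=r(1)$ and $w=w(1)$. Throughout the paper $\gamma<0$, and for every $\gamma$ under consideration we assume
\begin{gather}
\bE[e^{\gamma r_i}]<\infty\quad\text{and}\quad\bE|r_i|<\infty\quad\text{for all } i,\label{A.1}\tag{A.1}\\
\bP[r_i=r_j]<1\quad\text{for } i\ne j.\label{A.2}\tag{A.2}
\end{gather}
We denote by $x\cdot y$ the componentwise product, by $|x|$ the $\ell^1$ norm, and by $\|x\|$ the Euclidean norm, and we let $\cS:=\{\pi\in\bR^d_+:|\pi|=1\}$.

Purchases and sales of asset $i$ are charged at rates $c_i>0$ and $h_i\in(0,1)$. We put
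\[
a_i:=-\ln(1-h_i),\qquad b_i:=\ln(1+c_i),\qquad k_i:=a_i+b_i,\qquad k_*:=\min_ik_i,
\]
and call $k_i$ the \emph{spread} of asset $i$. If $x\in\bR^d_+\setminus\{0\}$ lists the amounts of money held in the assets, then the positions reachable by a self-financing trade form the set
\[
\cR(x):=\Big\{x'\in\bR^d_+:\ \sum_i(1+c_i)[x_i'-x_i]^+=\sum_i(1-h_i)[x_i'-x_i]^-\Big\}.
\]
With $\cP:=\prod_i[1-h_i,1+c_i]$, the defining condition reads $\max_{p\in\cP}\langle p,x'-x\rangle=0$. In particular,
\begin{equation}\label{eq:shadow}
\langle p,x'\rangle\le\langle p,x\rangle,\qquad p\in\cP,\ x'\in\cR(x).
\end{equation}
It also follows, as in \cite[Lemma 3.1]{JelSte2026}, that
\begin{equation}\label{eq:s}
\cR(x)=\{s(x,\pi')\pi':\pi'\in\cS\},\qquad s(x,\pi'):=\min_{p\in\cP}\frac{\langle p,x\rangle}{\langle p,\pi'\rangle}.
\end{equation}

Fix initial holdings $N(-1)\in\cS$. A \emph{strategy} is an adapted sequence of holdings $N(t)\in\bR^d_+$ such that $N(t)\cdot S(t)\in\cR(N(t-1)\cdot S(t))$ for $t\in\bN$. Its wealth before trading is $W(t-):=\langle N(t-1),S(t)\rangle$, and we define
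\[
J(N):=\liminf_{n\to\infty}\tfrac1n\,\mu^{\gamma}(\ln W(n-)),\qquad\Lambda:=\sup_NJ(N).
\]
We write $\Lambda^\sharp\ge\Lambda$ for the same supremum taken over all measurable, not necessarily adapted, self-financing sequences. This is the value for a clairvoyant investor.

With $G(x,y):=x\cdot y/\langle x,y\rangle$, the Bellman equation is
\begin{equation}\label{eq:Bellman}
\lambda+v(\pi)=\max_{\pi'\in\cS}\Big[\ln s(\pi,\pi')+\mu^{\gamma}\big(\ln\langle\pi',w\rangle+v(G(\pi',w))\big)\Big],\qquad\pi\in\cS.
\end{equation}
It has a solution with $v$ continuous, by the argument of \cite{JelSte2026}. Indeed, the right-hand side is nonexpansive in $v$ for the supremum norm and inherits the modulus of continuity of $\ln s$ in $\pi$, so Schauder's theorem applies modulo constants. Iterating \eqref{eq:Bellman} shows that $\lambda=\Lambda$ and that measurable selectors define optimal strategies; see \cite{PitSte2023}.

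\section{Markowitz problem}\label{S:markowitz}
Since $e^{\gamma\langle\theta,r\rangle}\le\sum_ie^{\gamma r_i}$ for $\theta\in\cS$, the maximum
\begin{equation}\label{eq:M}
M:=\max_{\theta\in\cS}\mu^{\gamma}(\langle\theta,r\rangle)
\end{equation}
is attained. We fix a maximizer $\theta$, call it the \emph{Markowitz portfolio}, and put
\[
I:=\{i:\theta_i>0\},\qquad\theta_*:=\min_{i\in I}\theta_i,\qquad\Theta(x):=\prod_{i\in I}x_i^{\theta_i}.
\]
For $r\sim\mathrm N(\bar r,\Sigma)$, the function maximized in \eqref{eq:M} is $\langle\theta,\bar r\rangle+\frac\gamma2\langle\theta,\Sigma\theta\rangle$. On each $F_n$ we define a probability measure $\bQ$ by
\begin{equation}\label{eq:Q}
\frac{d\bQ}{d\bP}\Big|_{F_n}=e^{-n\gamma M}\,\Theta(S(n))^{\gamma}.
\end{equation}
These measures are consistent, and the log-returns remain i.i.d.\ under them. Let $\xi_i(t):=r_i(t)-\langle\theta,r(t)\rangle$ and $\xi_i:=\xi_i(1)$.

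\begin{lemma}\label{lm:tilt}
Each $\xi_i$ is $\bQ$-integrable, with $\bE_{\bQ}[\xi_i]\le0$. For $i\in I$ we have $\bE_{\bQ}[\xi_i]=0$ and $\bE_{\bQ}[e^{\delta|\xi_i|}]<\infty$ for some $\delta>0$.
\end{lemma}

\begin{proof}
By \eqref{A.1} we have $\bE_{\bQ}[e^{\gamma\xi_i}]<\infty$, so $\xi_i^-$ has an exponential moment. Moving a fraction $u\in(0,1]$ of $\theta$ to asset $i$ cannot increase the value in \eqref{eq:M}, which means that $\bE_{\bQ}[e^{u\gamma\xi_i}]\ge1$. As $u\searrow0$, the quotient $(e^{u\gamma\xi_i}-1)/u$ decreases to $\gamma\xi_i$. Monotone convergence gives $\bE_{\bQ}[\gamma\xi_i]\ge0$, and hence the first claim. The identity $\sum_i\theta_i\xi_i=0$ then gives $\bE_{\bQ}[\xi_i]=0$ on $I$. It also gives $\theta_i\xi_i^+\le\sum_j\theta_j\xi_j^-$, which proves the last claim.
\end{proof}

The next result shows that $M$ is the natural benchmark for dynamic strategies.

\begin{proposition}\label{pr:passive}
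If $N(t)=N(0)$ for all $t\in\bN$, then $J(N)\le M$. Equality holds if $N(0)$ is deterministic and $N_i(0)>0$ for all $i\in I$.
\end{proposition}

\begin{proof}
For every strategy we have
\begin{equation}\label{eq:AMGM}
W(n-)\ge\Theta(N(n-1))\,\Theta(S(n)),
\end{equation}
and $\mu^{\gamma}(\ln\Theta(S(n)))=nM$. This gives $J(N)\ge M$ in the second claim. For the first claim, note that $W(n-)\le\max_iS_i(n)$. By \eqref{eq:Q} and Jensen's inequality,
\[
\mu^{\gamma}(\ln W(n-))\le nM+\bE_{\bQ}\Big[\max_i\sum_{t=1}^n\xi_i(t)\Big].
\]
The last term is $o(n)$ by Lemma~\ref{lm:tilt} and the law of large numbers in $L^1$.
\end{proof}

We write $\Delta:=\Lambda-M$ and $\Delta^\sharp:=\Lambda^\sharp-M$ for the gains from trading.

\section{Confinement approach}\label{S:confinement}
From now on $I$ has at least two elements. Let $H:=\{y\in\bR^I:\sum_iy_i=0\}$. Let $\Pi$ be the map that keeps the coordinates in $I$ and then projects orthogonally onto $H$. By Lemma~\ref{lm:tilt}, the process
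\[
Y(t):=\Pi\ln S(t)
\]
is a centered random walk under $\bQ$. Its steps have a finite covariance operator $C$, and $C\ne0$ by \eqref{A.2}. For $\eta\ge0$ define
\[
Z_\eta:=\{y\in H:\ y_i-y_j\le a_i+b_j+\eta\ \text{ for } i,j\in I\}=\Pi\Big(\prod_{i\in I}[-b_i,a_i+\eta]\Big).
\]
We call $Z:=Z_0$ the \emph{bid--ask polytope}. For a compact set $D\subset H$ let
\[
P_n(D):=\sup_{y\in H}\bQ\big[y+Y(t)\in D\ \text{ for } t=0,\ldots,n\big].
\]
This sequence is submultiplicative, so we may define
\begin{equation}\label{eq:chi}
\chi(D):=\lim_{n\to\infty}-\tfrac1n\ln P_n(D)=\sup_{n\ge1}-\tfrac1n\ln P_n(D).
\end{equation}
Both quantities are invariant under translations of $D$. Since $C\neq0$, we have $P_n(D)\to0$, and thus $\chi(D)\in(0,\infty]$.

Let us introduce the basic trade. Given $x\in\bR^d_+\setminus\{0\}$, the intermediate value theorem provides $\ell>0$ such that
\[
\sum_i[\ell\theta_i-(1+c_i)x_i]^+=\sum_i[(1-h_i)x_i-\ell\theta_i]^+,
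\]
and we set
\begin{equation}\label{eq:Phi}
\Phi_i(x):=\min\Big\{\max\Big\{x_i,\frac{\ell\theta_i}{1+c_i}\Big\},\frac{\ell\theta_i}{1-h_i}\Big\},\qquad i=1,\ldots,d.
\end{equation}
On $\cO:=\{x\in\bR^d_+:x_i>0\text{ for }i\in I\}$ we also define
\[
y(x):=\Pi\big(\ln(x_i/\theta_i)\big)_{i\in I},\qquad g(x):=\ln\frac{\Theta(\Phi(x))}{\Theta(x)}.
\]
Finally, let $\psi(\eta):=\frac{\theta_*}{6}\min\{\eta,\eta^2\}$.

\begin{lemma}\label{lm:Phi}
The point $\Phi(x)$ is the unique maximizer of $\Theta$ on $\cR(x)$. It vanishes outside $I$ and satisfies $y(\Phi(x))\in Z$. If $x\in\cO$ vanishes outside $I$ and $y(x)\in Z$, then $\Phi(x)=x$. Moreover, for $x\in\cO$ we have $g(x)\ge0$, and $g(x)\ge\psi(\eta)$ whenever $y(x)\notin Z_\eta$.
\end{lemma}

\begin{proof}
The equation for $\ell$ says that $\Phi(x)\in\cR(x)$. Put $p_i:=\ell\theta_i/\Phi_i(x)$ for $i\in I$, and $p_i:=1-h_i$ otherwise. Then $p\in\cP$, with $p_i=1+c_i$ if asset $i$ is bought and $p_i=1-h_i$ if it is sold. Hence $\langle p,x\rangle=\langle p,\Phi(x)\rangle=\ell$. For $x'\in\cR(x)$, inequality \eqref{eq:shadow} yields
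\[
\ln\frac{\Theta(x')}{\Theta(\Phi(x))}\le\sum_{i\in I}\theta_i\Big(\frac{x_i'}{\Phi_i(x)}-1\Big)\le\frac{\langle p,x'\rangle}{\ell}-1\le0,
\]
and equality throughout forces $x'=\Phi(x)$. This proves the first claim and, since $x\in\cR(x)$, the bound $g\ge0$. By \eqref{eq:Phi}, $\ln(\Phi_i(x)/\theta_i)\in\ln\ell+[-b_i,a_i]$ for $i\in I$, so $y(\Phi(x))\in Z$. Conversely, if $x$ vanishes outside $I$ and $y(x)\in Z$, then both sides of the equation for $\ell$ vanish for some $\ell>0$, and so $\Phi(x)=x$.

Suppose now that $u:=y_i(x)-y_j(x)-a_i-b_j>\eta$ for some $i,j\in I$. This means that $(1-h_i)x_i/\theta_i=e^u(1+c_j)x_j/\theta_j$. Sell asset $i$ and buy asset $j$ until $(1-h_i)x'_i/\theta_i=(1+c_j)x'_j/\theta_j$. This trade increases $\ln\Theta$ by
\[
(\theta_i+\theta_j)\ln\frac{\theta_ie^u+\theta_j}{\theta_i+\theta_j}-\theta_iu=\int_0^u\frac{\theta_i\theta_j(e^z-1)}{\theta_ie^z+\theta_j}\,dz\ge\frac{\theta_*}{2}\int_0^u(1-e^{-z})\,dz.
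\]
The last integral is at least $\min\{u,u^2\}/3$, so $g(x)\ge\psi(\eta)$.
\end{proof}

For $\eta>0$ we define the \emph{band rule} $N^\eta$. It applies $\Phi$ at time $0$ and at every later time at which the pre-trade position $x$ satisfies $y(x)\notin Z_\eta$. At all other times it does not trade.

\begin{proposition}\label{pr:lower}
For all $\eta>0$ and $n\ge1$ we have
\[
|\gamma|\Delta\ \ge\ |\gamma|\,(J(N^\eta)-M)\ \ge\ -\tfrac1n\ln\big(P_n(Z_\eta)+e^{\gamma\psi(\eta)}\big).
\]
In particular, $\Delta>0$ for all cost rates.
\end{proposition}

\begin{proof}
The process $A(t):=\ln\Theta(N^\eta(t))$ is nondecreasing, and each trade after time $0$ increases it by at least $\psi(\eta)$. The post-trade value $y$ of $y(\cdot)$ at time $t$ lies in $Z_\eta$. No trade occurs at times $t+1,\ldots,t+n$ only if $y+Y(t+u)-Y(t)\in Z_\eta$ for $u=0,\ldots,n$. Therefore
\[
\bE_{\bQ}\big[e^{\gamma(A(t+n)-A(t))}\,\big|\,F_t\big]\le P_n(Z_\eta)+e^{\gamma\psi(\eta)}.
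\]
Combining this with \eqref{eq:Q} and \eqref{eq:AMGM}, we get
\[
\bE[W(t-)^\gamma]\le e^{t\gamma M+\gamma A(0)}\big(P_n(Z_\eta)+e^{\gamma\psi(\eta)}\big)^{\lfloor(t-1)/n\rfloor},
\]
and the inequality follows as $t\to\infty$. Its right-hand side is positive for large $n$.
\end{proof}

For the opposite bound, let $E_n(y)$ be the event that $y+Y(t)\in Z$ for $t=0,\ldots,n$ and that
\begin{equation}\label{eq:outside}
\ln\frac{S_j(u)}{S_i(u)}-\ln\frac{S_j(t)}{S_i(t)}\le k_j\qquad\text{for } j\notin I,\ i\in I,\ 0\le t\le u\le n.
\end{equation}
On this event no sequence of trades can beat $\Theta(S(n))$ by more than a constant factor.

\begin{proposition}\label{pr:upper}
We have
\[
|\gamma|\Delta^\sharp\le\liminf_{n\to\infty}-\tfrac1n\ln\sup_{y\in Z}\bQ[E_n(y)].
\]
In particular, $|\gamma|\Delta^\sharp\le\chi(Z)$ if $I=\{1,\ldots,d\}$.
\end{proposition}

\begin{proof}
We argue pathwise on $E_n(y)$. For $t\le n$ put $L(t):=\max_{i\in I}(1-h_i)e^{y_i}S_i(t)$ and
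\[
q_i(t):=e^{-y_i}\quad(i\in I),\qquad q_j(t):=\max_{t\le u\le n}\frac{(1-h_j)S_j(u)}{L(u)}\quad(j\notin I).
\]
Each coordinate of $q$ is nonincreasing in $t$. We claim that
\begin{equation}\label{eq:cps}
(1-h_i)S_i(t)\le L(t)q_i(t)\le(1+c_i)S_i(t),\qquad i=1,\ldots,d.
\end{equation}
The left inequality is clear, and for $i\in I$ the right one follows from $y+Y(t)\in Z$. For $j\notin I$, choose $i\in I$ that attains the maximum in $L(t)$. Then $L(u)/L(t)\ge S_i(u)/S_i(t)$ for $u\ge t$, so \eqref{eq:outside} gives $L(t)q_j(t)\le(1-h_j)e^{k_j}S_j(t)=(1+c_j)S_j(t)$.

By \eqref{eq:shadow} and \eqref{eq:cps}, every self-financing sequence satisfies $\langle q(t),N(t)\rangle\le\langle q(t),N(t-1)\rangle$. Since $N\ge0$ and $q$ is nonincreasing, we get $\langle q(n),N(n-1)\rangle\le\langle q(0),N(-1)\rangle$. With $K:=\max_i(1+c_i)/\min_i(1-h_i)$, another use of \eqref{eq:cps} gives
\[
W(n-)\le K\frac{L(n)}{L(0)}\le K\max_{i\in I}S_i(n)\le K'\,\Theta(S(n)),\qquad K':=Ke^{2\max_ik_i}.
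\]
The last step holds because $y$ and $y+Y(n)$ both lie in $Z$. Since $E_n(y)\in F_n$, we conclude from \eqref{eq:Q} that $\bE[W(n-)^\gamma]\ge(K')^\gamma e^{n\gamma M}\bQ[E_n(y)]$ for all $y$ and $n$. This proves the claim.
\end{proof}

\section{Gaussian log-returns}\label{S:gaussian}
In this section $r$ is Gaussian, possibly with a singular covariance matrix $\Sigma$, and $I=\{1,\ldots,d\}$. Tilting does not change a Gaussian covariance, so $Y(1)\sim\mathrm N(0,C)$ under $\bQ$, where $C=\Pi\Sigma\Pi$. Let $D=-D\subset H$ be compact and convex with nonempty interior. Extending functions by zero outside $D$, consider the operator
\[
K_Df(y):=\bE_{\bQ}[f(y+Y(1))],\qquad f\in L^2(D),\ y\in D.
\]

\begin{lemma}\label{lm:gauss}
We have $e^{-\chi(D)}=\|K_D\|>0$. Moreover,
\begin{align}
\chi(uD)&\ge\max\{u^{-2}\chi(D),\ \chi(D)-(d-1)\ln u\},&&u\ge1,\label{eq:scale}\\
P_n((1+u)D)&\le(2+1/u)^{(d-1)/2}\,e^{-n\chi((1+2u)D)},&&u>0,\ n\ge1.\label{eq:norm}
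\end{align}
\end{lemma}

\begin{proof}
We first prove both inequalities with $\tilde\chi(D):=-\ln\|K_D\|$ in place of $\chi(D)$. The operator $K_D$ is self-adjoint and nonnegative. By rescaling and Plancherel's theorem,
\begin{equation}\label{eq:rayleigh}
\|K_{uD}\|=\sup\Big\{\int_H|\hat f(z)|^2e^{-\langle Cz,z\rangle/(2u^2)}\,dz:\ f\in L^2(D),\ \|f\|_{L^2}=1\Big\}>0.
\end{equation}
For $u\ge1$, Jensen's inequality gives $\|K_{uD}\|\le\|K_D\|^{1/u^2}$. The measure $\mathrm N(0,C/u^2)$ is dominated by $u^{d-1}\mathrm N(0,C)$, so we also have $\|K_{uD}\|\le u^{d-1}\|K_D\|$. This proves \eqref{eq:scale}.

Next, let $D':=(1+2u)D$. Suppose that the walk started at $y\in(1+u)D$ stays in $(1+u)D$ for $n$ steps with probability $P$. Then $K_{D'}^n1\ge P$ on $y+uD\subset D'$, and so
\[
P\vol(uD)\le\langle1_{y+uD},K_{D'}^n1\rangle_{L^2}\le\|K_{D'}\|^n\big(\vol(uD)\vol(D')\big)^{1/2}.
\]
This proves \eqref{eq:norm}.

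It remains to show that $\tilde\chi=\chi$. Schur's test gives $\|K_D\|^n=\|K_D^n\|\le P_n(D)$, so $\chi\le\tilde\chi$. The two inequalities just proved give $\chi(D)\ge\chi((1+u)D)\ge(1+2u)^{-2}\tilde\chi(D)$, and we let $u\searrow0$.
\end{proof}

We can now state the first main result. The number $\chi(Z)$ in it depends on $\Sigma$ and the spreads, but not on $\gamma$ or the mean returns.

\begin{theorem}\label{th:main1}
Let $r$ be Gaussian and let $I=\{1,\ldots,d\}$. Let $\varepsilon\in(0,1/5)$ and assume that
\begin{equation}\label{eq:threshold}
|\gamma|\,\theta_*\min\{k_*,k_*^2\}\ge6d\,\varepsilon^{-3}\ln(3/\varepsilon).
\end{equation}
Then, for some $\eta>0$,
\[
M+(1-5\varepsilon)\frac{\chi(Z)}{|\gamma|}\ \le\ J(N^\eta)\ \le\ \Lambda\ \le\ \Lambda^\sharp\ \le\ M+\frac{\chi(Z)}{|\gamma|}.
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{pr:upper}. For the lower bound, let $D:=\Pi(\prod_i[-k_i/2,k_i/2])$, which is a translate of $Z$. Put $\chi:=\chi(D)\in(0,\infty)$ and $\beta:=|\gamma|\psi(k_*)$. Condition \eqref{eq:threshold} says that $\beta\varepsilon^3\ge d\ln(3/\varepsilon)$. For $\eta=uk_*$, the set $Z_\eta$ lies in a translate of $(1+u)D$, and $|\gamma|\psi(\eta)\ge\beta\min\{u,u^2\}$. Proposition~\ref{pr:lower} and \eqref{eq:norm} therefore give
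\begin{equation}\label{eq:master}
e^{n\gamma(J(N^\eta)-M)}\le(2+1/u)^{(d-1)/2}e^{-n\chi((1+2u)D)}+e^{-\beta\min\{u,u^2\}}.
\end{equation}

First, suppose that $\chi\le\beta\varepsilon^2$. Take $u=\varepsilon$ and $n=\lfloor\beta\varepsilon^2/\chi\rfloor$, so that $\beta\varepsilon^2/2\le n\chi\le\beta\varepsilon^2$. By \eqref{eq:scale}, the right-hand side of \eqref{eq:master} is at most
\[
2(3/\varepsilon)^{(d-1)/2}e^{-n\chi/(1+2\varepsilon)^2}\le(3/\varepsilon)^{d/2}e^{-(1-4\varepsilon)n\chi}.
\]
Consequently,
\[
|\gamma|(J(N^\eta)-M)\ge\Big(1-4\varepsilon-\frac{d\ln(3/\varepsilon)}{\beta\varepsilon^2}\Big)\chi\ge(1-5\varepsilon)\chi.
\]

Second, suppose that $\chi>\beta\varepsilon^2$. Take $n=1$ and $u=\max\{1,\chi/\beta\}$. By \eqref{eq:scale}, the right-hand side of \eqref{eq:master} is at most
\[
3^{(d-1)/2}(3u)^{d-1}e^{-\chi}+e^{-\chi}\le(6u)^de^{-\chi}.
\]
Since $\ln u\le\chi/\beta$, we have $d\ln(6u)/\chi\le2d/(\beta\varepsilon^2)+d/\beta\le3\varepsilon$. Hence $|\gamma|(J(N^\eta)-M)\ge(1-3\varepsilon)\chi$.
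\end{proof}

The same tools give the order of $\Delta$ when \eqref{eq:threshold} fails.

\begin{theorem}\label{th:order}
For all $\theta_0>0$ and $R\ge1$ there is a constant $K$ with the following property. If $r$ is Gaussian, $\gamma\le-1$, $\min_i\theta_i\ge\theta_0$, and $\max_ik_i\le Rk_*$, then
\[
K^{-1}\ln\Big(1+\frac{\tr C}{k_*^2+1/|\gamma|}\Big)\le|\gamma|\Delta\le K\ln\Big(1+\frac{\tr C}{k_*^2+1/|\gamma|}\Big).
\]
\end{theorem}

\begin{proof}
Note that $d\le1/\theta_0$, and let $\sigma^2:=\tr C$. For the ball $B_a\subset H$ of radius $a$, we claim that $\chi(B_a)$ and $\ln(1+\sigma^2/a^2)$ agree up to factors that depend only on $d$. A smooth test function in \eqref{eq:rayleigh} and Jensen's inequality give $\chi(B_a)\le K_d\sigma^2/a^2$. For $a<\sigma$, inequality \eqref{eq:scale} then gives $\chi(B_a)\le K_d+(d-1)\ln(\sigma/a)$. In the other direction, projecting $Y(n)$ on a leading eigenvector of $C$ shows that $P_n(B_a)\le(n\sigma^2/(da^2))^{-1/2}$. Taking $n=\lceil e^2da^2/\sigma^2\rceil$ in \eqref{eq:chi} completes the proof of the claim.

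For the lower bound, let $\tilde k:=Rk_*+L|\gamma|^{-1/2}$. Choose $L=L(\theta_0)$ so large that \eqref{eq:threshold} holds with $\varepsilon=1/10$ and with $\tilde k$ in place of $k_*$. Since $k_i\le\tilde k$, inequality \eqref{eq:master} remains true for $\eta=u\tilde k$, $\beta=|\gamma|\psi(\tilde k)$, and $D=\Pi([-\tilde k/2,\tilde k/2]^d)$. The preceding proof yields $|\gamma|\Delta\ge\chi(D)/2$. As $D\subset B_{\sqrt d\,\tilde k}$, the lower bound follows from the claim.

For the upper bound, $Z$ contains a translate of $B_{k_*/2}$, so Proposition~\ref{pr:upper} gives $|\gamma|\Delta\le K\ln(1+\sigma^2/k_*^2)$. On the other hand, discarding the costs gives $\Lambda\le\max_{\pi\in\cS}\mu^\gamma(\ln\langle\pi,w\rangle)$, that is,
\[
e^{\gamma\Delta}\ge\min_{\pi\in\cS}\bE_{\bQ}\Big[\Big(\sum_i\pi_ie^{\xi_i}\Big)^{\gamma}\Big].
\]
Hoeffding's lemma yields $\ln\sum_i\pi_ie^{\xi_i}\le\langle\pi,\xi\rangle+\|Y(1)\|^2/4$. The vector $\xi$ is a linear function of the symmetric variable $Y(1)$. Hence the expectation above is at least
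\[
\bE_{\bQ}\big[\cosh(\gamma\langle\pi,\xi\rangle)\,e^{\gamma\|Y(1)\|^2/4}\big]\ge\det\big(\mathrm{Id}+|\gamma|C/2\big)^{-1/2}.
\]
Thus $|\gamma|\Delta\le d\ln(1+|\gamma|\sigma^2)$. The smaller of the two upper bounds has the required order.
\end{proof}

\begin{remark}
In the setting of Theorem~\ref{th:order}, if $\tr C\le k_*^2$ and $|\gamma|k_*^2\to0$, then $|\gamma|\Delta/\chi(Z)\to0$. A condition of the type \eqref{eq:threshold} is therefore necessary in Theorem~\ref{th:main1}.
\end{remark}

\section{Bellman equation under high risk aversion}\label{S:bellman}
We now fix the law of $r$ and the cost rates, and let $\gamma\to-\infty$. The objects $\theta$, $M$, $\bQ$, $\Theta$, $\Phi$, and $y(\cdot)$ depend on $\gamma$. We use the following assumption.
\begin{enumerate}[label=(A.3\alph*),leftmargin=4em]
\item For large $|\gamma|$ the set $I$ does not depend on $\gamma$ and has at least two elements. The vector $\theta$ converges to some $\theta^\infty$ with support $I$.
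\item The $\bQ$-law of $Y(1)$ converges in total variation to a law with a continuous and strictly positive density $\nu$ on $H$.
\item We have $|\gamma|\,\bE_{\bQ}[w_j/w_i]\to0$ for $j\notin I$ and $i\in I$.
\end{enumerate}

\begin{lemma}\label{lm:A3}
Let $r\sim\mathrm N(\bar r,\Sigma)$ with $\Sigma$ positive definite, and let $\theta^\infty$ minimize $\langle\theta,\Sigma\theta\rangle$ on $\cS$. Assume that $\theta^\infty$ has at least two positive coordinates, and that $(\Sigma\theta^\infty)_j>\langle\theta^\infty,\Sigma\theta^\infty\rangle$ whenever $\theta_j^\infty=0$. Then {\rm(A.3)} holds, and the $\bQ$-law of $Y(1)$ does not depend on $\gamma$ for large $|\gamma|$.
\end{lemma}

\begin{proof}
The vector $\theta$ minimizes the strictly convex function $\frac12\langle\theta,\Sigma\theta\rangle+\langle\theta,\bar r\rangle/\gamma$, so $\theta\to\theta^\infty$. Its gradient $m:=\Sigma\theta+\bar r/\gamma$ converges to $\Sigma\theta^\infty$. Hence there is $\delta>0$ such that, for large $|\gamma|$, we have $m_j-m_i\ge\delta$ whenever $\theta^\infty_j=0<\theta^\infty_i$. The first-order conditions then force $\theta_j=0$, which proves (A.3a). Under $\bQ$ we have $r\sim\mathrm N(\gamma m,\Sigma)$. Thus $Y(1)$ is a centered Gaussian vector with a fixed nonsingular covariance on $H$, and $\bE_{\bQ}[w_j/w_i]=O(e^{\gamma\delta})$.
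\end{proof}

By Jentzsch's theorem for continuous positive kernels, there are a number $\rho\in(0,1)$ and a continuous function $\varphi>0$ on $Z$, unique up to a factor, such that
\begin{equation}\label{eq:eigen}
\int_Z\nu(z-y)\varphi(z)\,dz=\rho\,\varphi(y),\qquad y\in Z.
\end{equation}
Let $\Theta^\infty$ and $\Phi^\infty$ be defined as $\Theta$ and $\Phi$, with $\theta^\infty$ in place of $\theta$. The weights that $\Phi^\infty$ leaves unchanged form the convex polytope
\[
\cN:=\Big\{\pi\in\cS:\ \pi_j=0\text{ for }j\notin I,\ \ \frac{(1-h_i)\pi_i}{\theta^\infty_i}\le\frac{(1+c_j)\pi_j}{\theta^\infty_j}\text{ for }i,j\in I\Big\}.
\]

\begin{theorem}\label{th:main2}
Assume {\rm(A.3)}. For each $\gamma$, let $v$ be any continuous solution to \eqref{eq:Bellman} and let $\pi^*\colon\cS\to\cS$ be any selector. Then the following statements hold as $\gamma\to-\infty$.
\begin{enumerate}[label={\rm(\roman*)}]
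\item Both $\Lambda$ and $\Lambda^\sharp$ are equal to $M+\gamma^{-1}\ln\rho+o(1/|\gamma|)$.
\item There are constants $v_0=v_0(\gamma)$ such that, uniformly in $\pi\in\cS$,
\[
v(\pi)=v_0+\sum_{i\in I}\theta_i\ln\Phi_i(\pi)+\tfrac1\gamma\ln\varphi\big(y(\Phi(\pi))\big)+o(1/|\gamma|).
\]
\item We have $\pi^*(\pi)\to\Phi^\infty(\pi)/|\Phi^\infty(\pi)|$, uniformly in $\pi\in\cS$.
\item In the Gaussian case of Lemma~\ref{lm:A3}, the no-trade region $\{\pi:\pi^*(\pi)=\pi\}$ converges to $\cN$ in the Hausdorff distance. For large $|\gamma|$ it contains any given compact subset of the relative interior of $\cN$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the value.} Let $P_n^\infty$ be defined as $P_n$, for the walk with step density $\nu$. By (A.3b) and Proposition~\ref{pr:lower}, we have $\limsup e^{n\gamma\Delta}\le P_n^\infty(Z_\eta)$ for all $n$ and $\eta>0$. Since $\nu$ is continuous, $P_n^\infty(Z_\eta)\to P_n^\infty(Z)$ as $\eta\searrow0$. By \eqref{eq:eigen}, $P_n^\infty(Z)^{1/n}\to\rho$. Thus $\limsup e^{\gamma\Delta}\le\rho$.

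Conversely, let $E:=\{r_j\le r_i\text{ for all }j\notin I,\ i\in I\}$. By (A.3c), $\bQ[E]\to1$. Extending $\varphi$ by zero and using (A.3b), we get
\[
\bE_{\bQ}[1_E\,\varphi(y+Y(1))]\ge(\rho-o(1))\,\varphi(y),\qquad\text{uniformly in }y\in Z.
\]
Condition \eqref{eq:outside} holds if the analogue of $E$ occurs in every period. Iteration therefore gives $\bQ[E_n(y)]\ge(\rho-o(1))^n$ at a maximum point $y$ of $\varphi$. Proposition~\ref{pr:upper} completes the proof of (i).

\emph{Step 2: a change of unknown.} For $x\in\bR^d_+\setminus\{0\}$ put
\[
V(x):=|x|\,e^{v(x/|x|)},\qquad U(x):=e^{-\Lambda}\big(\bE[V(x\cdot w)^\gamma]\big)^{1/\gamma}.
\]
Equation \eqref{eq:Bellman} becomes
\begin{equation}\label{eq:VU}
V(x)=\max_{x'\in\cR(x)}U(x')=\max_{\pi'\in\cS}s(x,\pi')U(\pi').
\end{equation}
Let $x_I$ be obtained from $x$ by setting the coordinates outside $I$ to zero. Below, $K$ denotes constants that do not depend on $\gamma$. By \eqref{eq:s} and \eqref{eq:VU}, the functions $V$ and $U$ are nondecreasing in each coordinate, and
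\begin{equation}\label{eq:Vlip}
V(x)\le V(x_I)\big(1+K|x-x_I|/|x_I|\big),\qquad x\in\cO.
\end{equation}
On $\cO$ define $f:=(V/\Theta)^\gamma$ and $\tilde f:=(U/\Theta)^\gamma$. These functions are positive, bounded, and homogeneous of degree zero. By \eqref{eq:Q},
\begin{equation}\label{eq:ff}
\tilde f(x)=e^{-\gamma\Delta}\,\bE_{\bQ}[f(x\cdot w)].
\end{equation}
Adding a constant to $v$, we may assume that $\sup_{\cO}\tilde f=1$. Then $U\ge\Theta$, so $V(x)\ge\Theta(\Phi(x))$ by \eqref{eq:VU}. In other words,
\begin{equation}\label{eq:fdecay}
f(x)\le e^{\gamma g(x)}\le1.
\end{equation}
From \eqref{eq:Vlip} and \eqref{eq:fdecay} we get $0\le f(x_I)-f(x)\le K|\gamma|\,|x-x_I|/|x_I|$. Insert this into \eqref{eq:ff}, and use (A.3c) and (i). Uniformly on compact subsets of $\cO$, we obtain
\begin{equation}\label{eq:face}
0\le\tilde f(x_I)-\tilde f(x)\le o(1)\,|x-x_I|.
\end{equation}

\emph{Step 3: compactness.} On the face $\{x\in\cO:x=x_I\}$ we regard $f$ and $\tilde f$ as functions of $y=y(x)\in H$. Since $U$ is monotone, $\sup_H\tilde f=1$. By \eqref{eq:fdecay} and Lemma~\ref{lm:Phi}, $f\to0$ uniformly outside $Z_\eta$ for every $\eta>0$. Thus \eqref{eq:ff}, (A.3b), and (i) give
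\[
\tilde f(y)=\rho^{-1}\int_{Z_1}\nu(z-y)f(z)\,dz+o(1),\qquad\text{uniformly in }y\in H.
\]
It suffices to prove (ii)--(iv) along a subsequence of any given sequence $\gamma\to-\infty$. We choose one along which $f$ has a weak-$*$ limit $f_\infty\ge0$ in $L^\infty(H)$. This limit vanishes outside $Z$. The translates of $\nu$, restricted to $Z_1$, form a relatively compact subset of $L^1(Z_1)$. Hence $\tilde f$ converges uniformly on $H$ to the continuous function
\begin{equation}\label{eq:flimit}
\tilde f_\infty(y):=\rho^{-1}\int_Z\nu(z-y)f_\infty(z)\,dz.
\end{equation}
Since $\sup\tilde f_\infty=1$, we have $f_\infty\ne0$, and so $\tilde f_\infty>0$ everywhere. By \eqref{eq:face}, $\tilde f(x)-\tilde f_\infty(y(x))\to0$ uniformly on compact subsets of $\cO$. On such sets, therefore, $U/\Theta=\tilde f^{1/\gamma}\to1$ uniformly. For every $\delta>0$ we also have
\[
\Theta(x)\le U(x)\le U(x+(\delta,\ldots,\delta)).
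\]
Letting $\gamma\to-\infty$ and then $\delta\searrow0$, we see that $U\to\Theta^\infty$ uniformly on compact subsets of $\bR^d_+\setminus\{0\}$.

\emph{Step 4: the policy.} The point $\pi^*(\pi)$ maximizes $\pi'\mapsto s(\pi,\pi')U(\pi')$, and $\Phi(\pi)/|\Phi(\pi)|$ maximizes $\pi'\mapsto s(\pi,\pi')\Theta(\pi')$. Both functions converge uniformly on $\cS^2$ to the continuous function $s(\pi,\pi')\Theta^\infty(\pi')$. By Lemma~\ref{lm:Phi}, this limit has the unique maximizer $\Phi^\infty(\pi)/|\Phi^\infty(\pi)|$ in $\pi'$. Compactness of $\cS$ shows that the maximizer is continuous in $\pi$ and that both families of maximizers converge to it uniformly. This proves (iii). It also shows that the optimal position $x^*:=s(\pi,\pi^*(\pi))\pi^*(\pi)$ and the position $\Phi(\pi)$ converge uniformly to $\Phi^\infty(\pi)$. In particular, they eventually stay in a compact subset of $\cO$.

\emph{Step 5: the second term.} Since $\Theta(x^*)\le\Theta(\Phi(\pi))$, equation \eqref{eq:VU} gives
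\[
\Theta(\Phi(\pi))\,\tilde f(\Phi(\pi))^{1/\gamma}\le V(\pi)=U(x^*)\le\Theta(\Phi(\pi))\,\tilde f(x^*)^{1/\gamma}.
\]
By Steps 3 and 4 we obtain, uniformly in $\pi\in\cS$,
\begin{equation}\label{eq:expansion}
\gamma\big(v(\pi)-\ln\Theta(\Phi(\pi))\big)=\ln\tilde f_\infty\big(y(\Phi(\pi))\big)+o(1).
\end{equation}
If $\pi=\pi_I\in\cO$ and $y(\pi)\in Z$, then $\Phi(\pi)=\pi$, and the left-hand side of \eqref{eq:expansion} equals $\ln f(\pi)$. Hence $f_\infty=\tilde f_\infty$ almost everywhere on $Z$. By \eqref{eq:flimit}, the restriction of $\tilde f_\infty$ to $Z$ is a positive solution to \eqref{eq:eigen}, so it is a multiple of $\varphi$. Now \eqref{eq:expansion} gives (ii).

\emph{Step 6: the no-trade region.} By (iii), the fixed points of $\pi^*$ lie within $o(1)$ of $\cN$. It remains to prove the last claim of (iv). Let $\pi$ range over a compact subset of the relative interior of $\cN$, so that $x^*-\pi\to0$ uniformly. There is $\delta>0$ such that, for large $|\gamma|$, we can find $\ell\in(0,K]$ with
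\[
p_i:=\ell\theta_i/\pi_i\in[1-h_i+\delta,\,1+c_i-\delta],\qquad i\in I.
\]
Put $p_j:=1$ for $j\notin I$, and decrease $\delta$ so that the same inclusion holds for these $j$. The concavity of the logarithm and the definition of $\cR(\pi)$ give
\[
\ln\Theta(x^*)-\ln\Theta(\pi)\le\ell^{-1}\langle p,x^*-\pi\rangle\le-\delta K^{-1}|x^*-\pi|.
\]
In the Gaussian case, $\tilde f$ on $H$ is $e^{-\gamma\Delta}$ times the convolution of $f\le1$ with a fixed Gaussian density. It is therefore Lipschitz, uniformly for large $|\gamma|$. Together with \eqref{eq:face} and the positivity of $\tilde f_\infty$, this gives $|\ln\tilde f(x^*)-\ln\tilde f(\pi)|\le K|x^*-\pi|$. Thus
\[
0\le\ln U(x^*)-\ln U(\pi)\le\big(K|\gamma|^{-1}-\delta K^{-1}\big)|x^*-\pi|,
\]
which forces $x^*=\pi$ for large $|\gamma|$.
\end{proof}

\section{Brownian approximation}\label{S:brownian}
We return to a fixed $\gamma<0$ and a general law of $r$. Let $B$ be a centered Brownian motion in $H$ with covariance $C$. Both $B$ and $Y$ move in the range $H_0$ of $C$. For a compact convex set $D\subset H$ with nonempty interior, let $\lambda_1(D)\in(0,\infty)$ be the principal Dirichlet eigenvalue of $-\frac12\tr(C\nabla^2)$ in $\operatorname{int}D$. If $H_0\ne H$, we mean by this the infimum of the principal eigenvalues of the nonempty sections $\operatorname{int}D\cap(y+H_0)$. In both cases $\lambda_1(uD)=u^{-2}\lambda_1(D)$.

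The next lemma is a small deviation estimate of a classical type; see \cite{Mog1974}. We include a proof of the form that we need.

\begin{lemma}\label{lm:brownian}
Let $D$ be as above, with $0\in\operatorname{int}D$. Given $T>0$ and $k>0$, write $n:=\lfloor Tk^2\rfloor$.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $0<\lambda'<\lambda_1(D)$, there is $T$ such that $P_n(kD)\le\frac12e^{-\lambda'T}$ for large $k$.
\item If $\lambda'>\lambda_1(D)$, there are $T$ and a nonempty compact set $D_0\subset D$ such that, for large $k$,
\[
\inf_{y\in kD_0}\bQ\big[y+Y(t)\in kD\text{ for }t\le n,\ y+Y(n)\in kD_0\big]\ge2e^{-\lambda'T}.
\]
\end{enumerate}
Consequently, $k^2\chi(kD)\to\lambda_1(D)$ as $k\to\infty$.
\end{lemma}

\begin{proof}
By Donsker's theorem, the path $(Y(t)/k)_{t\le n}$, interpolated and rescaled to $[0,T]$, converges in law to $B$ as an $H_0$-valued process. Starting points range over compact sets, so it is enough to consider convergent sequences of them.

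For (a), choose $u>1$ with $\lambda_1(uD)>\lambda'$. For $y\in D$, let $O$ be the section of $\operatorname{int}(uD)$ through $y$. The density at time $1$ of $y+B$, killed outside $O$, is bounded in $L^2(O)$ uniformly in $y$, and $O$ has bounded volume. The spectral bound for the killed semigroup then shows that $y+B$ stays in $D$ on $[0,T]$ with probability at most $Ke^{-\lambda_1(uD)(T-1)}$, where $K$ depends on neither $y$ nor $T\ge1$. For large $T$ this is below $\frac13e^{-\lambda'T}$. The event is closed, so the portmanteau theorem gives (a).

For (b), choose a section $O$ of $\operatorname{int}D$ with eigenvalue $\lambda_O<\lambda'$, and a closed ball $D_0\subset O$ of the same dimension as $O$. Consider the event that $y+B$ stays in $O$ on $[0,T]$ and ends in the relative interior of $D_0$. By the eigenfunction expansion of the killed heat kernel, its probability is at least $\delta e^{-\lambda_OT}$ for some $\delta>0$, all $y\in D_0$, and all large $T$. Fix $T$ for which this exceeds $3e^{-\lambda'T}$. The event is relatively open, so the portmanteau theorem gives (b).

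The last claim follows from (a) and \eqref{eq:chi}, and from (b) by iteration.
\end{proof}

For the assets that the Markowitz portfolio omits, we assume
\begin{equation}\label{A.4}\tag{A.4}
\bE_{\bQ}[\xi_j]<0\quad\text{and}\quad\bE_{\bQ}[\xi_j^2]<\infty\qquad\text{for }j\notin I.
\end{equation}
This condition is void when $I=\{1,\ldots,d\}$. The next theorem needs no density or mixing assumption, so it covers returns with finitely many values.

\begin{theorem}\label{th:main3}
Fix $\gamma<0$ and the law of $r$. Assume that $I$ has at least two elements and that \eqref{A.4} holds. Let the cost rates vary so that $k_i=k\kappa_i$, where $\kappa_i>0$ are fixed and $k\to\infty$. Put $D:=\Pi(\prod_{i\in I}[-\kappa_i/2,\kappa_i/2])$. Then
\[
\lim_{k\to\infty}k^2(\Lambda-M)=\lim_{k\to\infty}k^2(\Lambda^\sharp-M)=\frac{\lambda_1(D)}{|\gamma|}.
\]
The quantity $k^2(J(N^\eta)-M)$ has the same limit whenever $\eta\to\infty$ and $\eta/k\to0$.
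\end{theorem}

\begin{proof}
The set $Z$ is a translate of $kD$, and $Z_\eta$ lies in a translate of $k'D$, where $k':=k+\eta/\min_i\kappa_i$. Let $0<\lambda'<\lambda_1(D)$, take $T$ from Lemma~\ref{lm:brownian}(a), and let $n=\lfloor T(k')^2\rfloor$. For large $k$ we have $P_n(Z_\eta)+e^{\gamma\psi(\eta)}\le e^{-\lambda'T}$. Proposition~\ref{pr:lower} gives $|\gamma|(J(N^\eta)-M)\ge\lambda'/(k')^2$. Since $k'/k\to1$, this proves the lower bound.

Now let $\lambda'>\lambda_1(D)$, take $T$ and $D_0$ from Lemma~\ref{lm:brownian}(b), and let $n=\lfloor Tk^2\rfloor$. For $j\notin I$ and $i\in I$, the walk $X(t):=\ln(S_j(t)/S_i(t))$ has a negative drift and a finite variance under $\bQ$. We claim that the event
\begin{equation}\label{eq:block}
X(n)\le0\quad\text{and}\quad X(u)-X(t)\le k_j/2\ \text{ for }0\le t\le u\le n
\end{equation}
has probability tending to one. Indeed, the maximal absolute value of the centered walk up to time $n$ is of order $k$ in probability. So, for fixed $\delta>0$, with probability tending to one the drift makes all increments over at least $\delta k^2$ periods negative. Increments over shorter intervals are bounded by the modulus of continuity of the centered walk. By Donsker's theorem, the limiting probability that this modulus exceeds $k_j/2$ tends to zero with $\delta$. This proves the claim.

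For large $k$, the event in Lemma~\ref{lm:brownian}(b) and all events \eqref{eq:block} thus occur together with probability at least $e^{-\lambda'T}$, uniformly in the starting point $y\in kD_0$. Require their shifted versions on $m$ consecutive blocks of length $n$. Then \eqref{eq:outside} holds, because a complete block contributes at most zero to an increment of $X$, and there are at most two incomplete blocks. Hence $\sup_y\bQ[E_{mn}(y)]\ge e^{-m\lambda'T}$ for all $m$. Proposition~\ref{pr:upper} gives $|\gamma|\Delta^\sharp\le\lambda'T/n$, and the upper bound follows.
\end{proof}

Condition \eqref{eq:threshold} does not involve the length of the trading period. This lets us pass to continuous time.

\begin{corollary}\label{cor:continuous}
Let $(\ln S(t))_{t\ge0}$ be a Brownian motion with drift and a positive definite covariance matrix. Define $M$, $\theta$, and $C$ from its unit increments, and assume $I=\{1,\ldots,d\}$ and \eqref{eq:threshold} for some $\varepsilon\in(0,1/5)$. Let $\Lambda^c$ be the supremum of \eqref{eq:intro1} over adapted holdings $N\ge0$ of finite variation that satisfy $\sum_i(1+c_i)S_i\,dN_i^+=\sum_i(1-h_i)S_i\,dN_i^-$. Then
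\[
M+(1-5\varepsilon)\frac{\lambda_1(Z)}{|\gamma|}\le\Lambda^c\le M+\frac{\lambda_1(Z)}{|\gamma|}.
\]
\end{corollary}

\begin{proof}
Fix $y\in\operatorname{int}Z$. The event that $y+Y$ stays in $Z$ on $[0,T]$ has $\bQ$-probability at least $\delta e^{-\lambda_1(Z)T}$ for some $\delta>0$. On this event \eqref{eq:cps} holds at all times with a constant vector $q$, so $\langle q,N(t)\rangle$ is nonincreasing. The upper bound follows as in Proposition~\ref{pr:upper}.

For the lower bound, trade only at multiples of $\tau>0$. The sampled market has the same Markowitz portfolio, with value $\tau M$, and by Brownian scaling its escape rate is $\chi(\tau^{-1/2}Z)$. Inequality \eqref{eq:AMGM} also controls wealth between trading dates. The proof of Theorem~\ref{th:main1} therefore gives $|\gamma|(\Lambda^c-M)\ge(1-5\varepsilon)\tau^{-1}\chi(\tau^{-1/2}Z)$. It remains to let $\tau\searrow0$ and apply Lemma~\ref{lm:brownian}.
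\end{proof}

\section{Examples}\label{S:examples}
We close with the two markets of \cite[Section 6]{PitSte2023}. For two assets, $Z$ is an interval of length $k_1+k_2$ in the coordinate $y_1-y_2$. With $\boldsymbol\pi=3.14\ldots$, this gives
\[
\lambda_1(Z)=\frac{\boldsymbol\pi^2\,\mathrm{Var}_{\bQ}[r_1-r_2]}{2(k_1+k_2)^2}.
\]

\begin{example}[Two-point returns]
Let $d=2$, and let $w$ take the values $(1.5,0.5)$ and $(0.6,1.8)$ with equal probabilities. Both log-returns have mean $\frac12\ln0.9$, and $\langle\theta,r\rangle$ is constant for $\theta_1=\ln3.6/\ln9\approx0.583$. Hence this is the Markowitz portfolio for every $\gamma<0$, with $M=\frac12\ln0.9$ and $\bQ=\bP$. The process $Y_1-Y_2$ is a simple random walk with step $\ln3$. By Theorem~\ref{th:main3}, for large spreads we have
\[
\Lambda-M\sim\frac{\boldsymbol\pi^2(\ln3)^2}{2|\gamma|(k_1+k_2)^2}.
\]
Now fix the spreads and let $m:=\lfloor(k_1+k_2)/\ln3\rfloor$. The set $Z$ accommodates at most $m+1$ sites of the walk, and so does $Z_\eta$ for small $\eta$. Propositions~\ref{pr:lower} and~\ref{pr:upper} give
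\[
\lim_{\gamma\to-\infty}|\gamma|(\Lambda-M)=\chi(Z)=-\ln\cos\frac{\boldsymbol\pi}{m+2}.
\]
The costs used in \cite{PitSte2023} have $k_1+k_2=\ln(11/6)$, so $m=0$ and the limit is infinite. In that case every price move exceeds the cost of a round trip, and the walk cannot be confined.
\end{example}

\begin{example}[Three Gaussian assets]\label{ex:gauss}
Let $r\sim\mathrm N(\bar r,\Sigma)$, where
\[
\bar r=0.001\,(2.5,\,1.5,\,2),\qquad\Sigma=0.0008\begin{bmatrix}3&-1&-0.5\\-1&1.5&0.5\\-0.5&0.5&2\end{bmatrix}.
\]
The minimum variance portfolio is $\theta^\infty=(19,26,11)/56$, so Theorem~\ref{th:main2} applies for all cost rates. As $\gamma\to-\infty$, the no-trade region converges to the hexagon $\cN$ around this point.

For $\gamma=-5$, the Markowitz portfolio is $\theta\approx(0.371,0.402,0.228)$ and $M\approx0.00105$. The best single asset has the value $-0.0015$. For spreads of about $0.012$, the finite-horizon Monte Carlo estimate reported in \cite{PitSte2023} for the computed Bellman strategy is $0.00151$. By Proposition~\ref{pr:passive}, about $85\%$ of the difference between these two figures is available in the long run to an investor who buys all three assets and never trades again. Here $|\gamma|k_*^2<10^{-3}$, so Theorem~\ref{th:order} applies, but condition \eqref{eq:threshold} is far from being satisfied and the eigenvalue formula is only an upper bound.
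\end{example}

\end{document}
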